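# Correct monotonicity constraints can slow down Lipschitz least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares regression over Lipschitz continuous functions can be combined with monotonicity in selected variables. We ask whether this improves the estimate when the regression function really is monotone in those variables. For uniform design, normal errors and every dimension $d\ge3$, we show that it can instead cost a power of the sample size. If the regression function is constant in the $k<d$ selected variables, the $L_2$ error of the monotone estimate has exact order $n^{-2/(2d-k)}$. The lower bound needs constancy on only one small cube, and increasing the Lipschitz bound does not help. Up to logarithms, the estimate which ignores monotonicity has error at most $n^{-5/(4d)}$ at every function with Lipschitz gradient, and at most $n^{-\min\{1/2,\,2/d\}}$ at constants. In high dimension a single correct constraint can therefore nearly halve the exponent of convergence.

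**Key words:** Nonparametric regression, Lipschitz approximation, partial monotonicity, rate of convergence, risk reversal.

**AMS Classification:** 62G08, 62G20.

# 1 Introduction

Prior knowledge usually enters a least squares estimate as a restriction of the class over which the empirical risk is minimized. Beliakov and Kohler (2005) studied the class of functions with bounded Lipschitz constant. They showed that monotonicity in any subset of the variables can be added by changing the distances in their quadratic program, and they expected the smaller class to give a tighter estimate. They did not analyze its rate. We ask whether this expectation is justified.

Much is now known about the estimate without monotonicity. Wang (2026) proved that its worst-case $L_2$ error has order $n^{-1/d}$ for $d\ge3$, whereas the minimax rate is $n^{-2/(d+2)}$ (Stone (1982)). For $d\ge4$, Wang also found the order $n^{-4/(3d-1)}$ at a linear function of the largest admissible slope. There the fit accepts a bias in order to gain room for fitting noise, and the same mechanism drives our lower bound. Peng (2026) obtained the rate $n^{-1/(2d)}$ in the supremum norm. For functions monotone in *all* variables, with no Lipschitz condition, Han et al. (2019) obtained the rate $n^{-2/d}$ at constants, up to logarithms. None of these results treats partial monotonicity.

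Al-Ghattas (2026) showed that shrinking a correct convex constraint can increase the risk of least squares. Those examples are constructed in a Gaussian sequence model of fixed dimension with large noise, and do not concern rates of convergence.

We prove a reversal of rates for the two estimates of Beliakov and Kohler. One half of the proof is a sharp lower bound for the monotone estimate at functions with a plateau. The other is an upper bound for the plain estimate at smooth functions. The worst-case bound $n^{-1/d}$ is too weak for this purpose, and we improve it using a symmetry between the design and the errors.

Section 2 states the results. Section 3 describes both estimates by flows between the design points, and Section 4 contains the proofs.

# 2 Definition and rates of convergence of the estimates

Throughout, $d\ge3$ and
$$Y_i=m(X_i)+\xi_i\qquad(i=1,\dots,n),$$
where the $X_i$ are uniform on $[0,1]^d$, the $\xi_i$ are standard normal, and all are independent. The function $m$ is fixed and has smallest Lipschitz constant $\ell<\infty$. We write $x=(x^{(1)},\dots,x^{(d)})$, and $\|\cdot\|$ is the Euclidean norm.

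Let $Lip(M)$ be the class of $M$-Lipschitz functions on $[0,1]^d$. For $\mathcal V\subseteq\{1,\dots,d\}$, let $Lip_{\mathcal V}(M)$ consist of its members which are nondecreasing in $x^{(p)}$ for every $p\in\mathcal V$. The *plain estimate* $m_{n,M}$ and the *monotone estimate* $m^{\mathcal V}_{n,M}$ minimize $\sum_i|f(X_i)-Y_i|^2$ over $Lip(M)$ and $Lip_{\mathcal V}(M)$, respectively.

The fitted values are unique. We allow any measurable choice of interpolant in the class which stays within the range of the fitted values, such as those of Beliakov and Kohler (2005). Their additional bound $\beta_n$ on the supremum norm is omitted. By Proposition 1 it is inactive with probability tending to one if $\beta_n\ge\log n$.

**Definition 1** *Let $1\le k\le d-1$ and $\{1,\dots,k\}\subseteq\mathcal V$. A closed axis-parallel cube $Q\subseteq[0,1]^d$ of positive volume is a plateau of order $k$ if $m$ is continuously differentiable on $Q$ and satisfies there*
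$$\partial_pm=0\quad(p\le k),\qquad\partial_pm>0\quad(p\in\mathcal V,\ p>k).$$
*We put $\ell_Q=\max_Q\|\nabla m\|$.*

For smooth $m$ and $\mathcal V=\{1\}$, this only says that the first variable has no effect on some cube, however small.

**Theorem 1** *Let $Q$ be a plateau of order $k$ and let $M_0>\ell_Q$. Put $\bar M_n=n^{1/d}$ if $|\mathcal V|=k$, and let $\bar M_n\ge M_0$ be any constant otherwise. There is $c_1>0$ such that, with probability tending to one,*
$$\int|m^{\mathcal V}_{n,M}(x)-m(x)|^2dx\ \ge\ c_1\left(\frac{M^{d-k}}n\right)^{2/(2d-k)}\quad\text{for all }M\in[M_0,\bar M_n].$$

The next theorem shows that the exponent is exact.

**Theorem 2** *Let $1\le k\le d-1$, $\{1,\dots,k\}\subseteq\mathcal V$ and $M>0$. If $m\in Lip_{\mathcal V}(M)$ does not depend on $x^{(1)},\dots,x^{(k)}$, then*
$$\mathbf E\int|m^{\mathcal V}_{n,M}(x)-m(x)|^2dx\le c_2\,n^{-2/(2d-k)}$$
*with $c_2$ independent of $n$.*

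Informally, a monotone fit can follow the noise on a plateau only after building up a spurious slope $\delta$. This slope costs $\delta^2$ in empirical risk and permits a gain of order $(\delta^kM^{d-k}/n)^{1/d}$. Balancing the two gives the rate.

We now turn to the estimate which ignores monotonicity.

**Theorem 3** *Fix $M>\ell$. There are constants $c_3,c_4$ such that for $n\ge2$*
$$\mathbf E\int|m_{n,M}(x)-m(x)|^2dx\le c_3(\log n)^{c_4}\cdot\begin{cases}n^{-\min\{1/2,\,2/d\}}&\text{if $m$ is constant,}\\ n^{-3/(2d)}&\text{if $m$ is affine,}\\ n^{-5/(4d)}&\text{if $\nabla m$ is Lipschitz continuous.}\end{cases}$$

Together, Theorems 1 and 3 answer our question.

**Corollary 1** *Let $M>\ell$, and let $m\in Lip_{\mathcal V}(M)$ have a Lipschitz gradient and a plateau $Q$ of order $k$. For every $\tau<\frac5{4d}-\frac2{2d-k}$,*
$$\mathbf P\left\{\int|m^{\mathcal V}_{n,M}-m|^2\ge n^\tau\int|m_{n,M}-m|^2\right\}\to1.\tag{1}$$
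*If $\ell_Q<\ell$, the error of the monotone estimate in (1) may be replaced by its infimum over all Lipschitz bounds in $(0,\bar M_n]$. If $m$ is constant, (1) holds for every $\tau<\min\{\frac12,\frac2d\}-\frac2{2d-k}$.*

One can take $\tau>0$ whenever $k<2d/5$, hence for $k=1$ in every dimension $d\ge3$. An example is
$$m(x)=\max\{x^{(1)}-\tfrac12,0\}^2+x^{(2)}+\dots+x^{(d)},$$
with $\mathcal V=\{1\}$ or with $\mathcal V=\{1,\dots,d\}$. Here $\ell_Q<\ell$, so choosing the Lipschitz bound in $(0,\bar M_n]$ by sample splitting or cross-validation cannot repair the monotone estimate.

At constants and for $d\ge4$, every nonempty proper subset $\mathcal V$ does harm, and a single variable does most. For $d=4$ it changes the rate from at most $n^{-1/2}$, up to logarithms, to $n^{-2/7}$.

**Remark 1.** If $d-k\ge3$, the lower bound in Theorem 1 exceeds the minimax rate $n^{-2/(d+2)}$ of the whole Lipschitz class. This happens at one fixed smooth function.

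**Remark 2.** The loss at constants is close to the largest possible. Let $e'$ and $e$ be the error vectors at the design points for a smaller and a larger convex class, both containing $m$. Then
$$\tfrac12\|e'\|^2\le\langle\xi,e'\rangle-\tfrac12\|e'\|^2\le\langle\xi,e\rangle-\tfrac12\|e\|^2\le\|\xi\|\,\|e\|.$$
Thus no correct convex restriction can do more than halve the exponent of the empirical $L_2$ error. For $k=1$ and $d\ge4$, our two exponents at constants have ratio $d/(2d-1)$.

**Remark 3.** The loss can be avoided by imposing monotonicity after fitting, as in Mammen et al. (2001). If $m\in Lip_{\mathcal V}(M)$, the $L_2$ projection of $m_{n,M}$ onto this closed convex class also satisfies Theorem 3.

# 3 Characterization of the estimates

Let $\gamma\ge0$ satisfy $\gamma(x,x)=0$ and the triangle inequality. It need not be symmetric. Let $\mathcal K$ be the class of functions with $f(x)-f(z)\le\gamma(x,z)$ for all $x,z$. For $\epsilon>0$, points $\mathbf x=(x_1,\dots,x_N)$ and $y\in\mathbb R^N$, put
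$$V(\mathbf x,y)=\max_{f\in\mathcal K}\sum_{i=1}^N\left(y_if(x_i)-\frac\epsilon2f(x_i)^2\right).\tag{2}$$
This is a convex function of $y$. A vector $v$ with $v_i-v_j\le\gamma(x_i,x_j)$ extends to a member of $\mathcal K$, namely $\min_j(v_j+\gamma(\cdot,x_j))$ truncated to $[\min v_i,\max v_i]$. Hence (2) is a quadratic program with a unique optimal vector $v$.

Both estimates have this form with $\epsilon=1$. For the monotone estimate, Proposition 3 of Beliakov and Kohler (2005) gives $\gamma(x,z)=M\|(x-z)_{\mathcal V+}\|$. Here $w_{\mathcal V+}$ is obtained from $w$ by replacing the components in $\mathcal V$ by their positive parts.

**Proposition 1** *The optimal vector satisfies $\epsilon\max_i|v_i|\le\max_i|y_i|$. There are numbers $\lambda_{ij}\ge0$, which vanish unless $v_i-v_j=\gamma(x_i,x_j)$, such that*
$$\sum_i(y_i-\epsilon v_i)\psi_i=\sum_{i,j}\lambda_{ij}(\psi_i-\psi_j)\quad(\psi\in\mathbb R^N),\tag{3}$$
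$$\sum_j(\lambda_{ij}+\lambda_{ji})=|y_i-\epsilon v_i|.\tag{4}$$
*For any other points $\tilde{\mathbf x}$,*
$$V(\tilde{\mathbf x},y)\le V(\mathbf x,y)+\sum_{i,j}\lambda_{ij}\big(\gamma(\tilde x_i,\tilde x_j)-\gamma(x_i,x_j)\big).\tag{5}$$

**Proof.** Truncation preserves $\mathcal K$, which gives the first claim. The Kuhn–Tucker conditions give (3). Among all such multipliers choose one with smallest sum. If $\lambda_{hi}$ and $\lambda_{ij}$ were both positive, the triangle inequality would make the constraint $(h,j)$ active, and rerouting through $(h,j)$ would reduce the sum. This proves (4).

For $\tilde v$ feasible at $\tilde{\mathbf x}$, (3) gives
$$\langle y,\tilde v\rangle-\frac\epsilon2\|\tilde v\|^2\le\sum\lambda_{ij}\gamma(\tilde x_i,\tilde x_j)+\frac\epsilon2\|v\|^2.$$
Equality holds for $\tilde{\mathbf x}=\mathbf x$ and $\tilde v=v$, and (5) follows. $\square$

We call $\lambda$ the *flow*, and the pairs with $\lambda_{ij}>0$ its *edges*.

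# 4 Proofs

The letters $c,C$ denote positive constants independent of the sample size, and $T_\delta$ is truncation to $[-\delta,\delta]$. Write $x=(x',x'')\in[0,1]^k\times[0,1]^{d-k}$. Let $\mathcal G(M)$ be the class of continuous functions which are nondecreasing in each component of $x'$ and $M$-Lipschitz in $x''$. For a rectangle $I\subseteq[0,1]^k$ put
$$|g|_I^2=\int\sup_{x'\in I}g(x',x'')^2\,dx''.$$

**Lemma 1** *Let $I$ have volume $\omega$, let $\chi:[0,1]^d\to[0,1]$ be measurable, and let $0<\delta\le M$. Assume $\eta=(\delta^kM^{d-k}/(n\omega))^{1/d}\le\delta$. There is a random variable $W\ge0$ with $\mathbf EW^2\le C(d)$ such that*
$$\sum_{i:X_i'\in I}\xi_i\chi(X_i)g(X_i)\le n\omega\eta\left(1+\frac{|g|_I}\delta\right)W\qquad(g\in\mathcal G(M)).$$

**Proof.** The square of the smallest such $W$ is convex in the errors, so adding observations increases its expectation. A Poisson variable with mean $n$ is at least $n$ with probability at least $1/2$. We may therefore take a Poisson sample. After rescaling, $I=[0,1]^k$ and the intensity is $N=n\omega$. Put $\Gamma=|g|_I+\delta$.

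Let $\mathcal P_l$ be the partition into boxes with sides $2^{-l}$ in $x'$ and $2^{-l}/\lceil M/\delta\rceil$ in $x''$. With $\eta_l=2^{-l}\delta$, the mean number $\nu_l$ of points per box has order $(\eta_l/\eta)^d$. Let $l^*$ be the last level with $\eta_l\ge\eta$.

Put $S_B=\sum_{X_i\in B}\xi_i\chi(X_i)$. For $B\in\mathcal P_l$ with $l<l^*$, let $Z_B$ be the sum of $|S_{\tilde B}|$ over the children $\tilde B$ of $B$. At level $l^*$, let $Z_B=\sum_{X_i\in B}|\xi_i|$. Within a level these variables are independent, and $\mathbf EZ_B^{12}\le C\nu_l^6$.

For $B=[\underline b',\overline b']\times[\underline b'',\overline b'']$ put $w_B=g(\overline b',\underline b'')-g(\underline b',\underline b'')\ge0$. On $B$, the function $g$ differs from its value $g_B$ at the lower corner by at most $w_B+\sqrt d\,\eta_l$. Telescoping over the levels gives
$$\sum_i\xi_i\chi(X_i)g(X_i)\le\sum_{B\in\mathcal P_0}|S_Bg_B|+\sum_{l=0}^{l^*}\sum_{B\in\mathcal P_l}Z_B(w_B+\sqrt d\,\eta_l).\tag{6}$$
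The function $\sup_{x'}|g(x',\cdot)|$ is $M$-Lipschitz, so its mean square over the corners $\underline b''$ is at most $C\Gamma^2$. By the Cauchy–Schwarz inequality, the first sum in (6) is at most $\Gamma$ times a variable of $L_2$ norm $CN\nu_0^{-1/2}$. For fixed $\underline b''$, the $w_B$ telescope along each of at most $k2^{l(k-1)}$ diagonals. Hence
$$\sum_{B\in\mathcal P_l}w_B\le C2^{-l}|\mathcal P_l|\Gamma,\qquad\sum_{B\in\mathcal P_l}w_B^2\le C|\mathcal P_l|\Gamma^2.\tag{7}$$

It remains to show that $w$ cannot concentrate where $Z$ is large. Let $\bar z=\max_B\mathbf EZ_B+\sqrt{\nu_l}$, and arrange the boxes in rows along the last coordinate. For an interval $J$ of a row put $A_J=(\sum_{B\in J}(Z_B-\bar z))_+$. Rosenthal's inequality gives
$$\mathbf EA_J^2\le\frac{C(|J|\nu_l)^6}{(|J|\sqrt{\nu_l})^{10}}=C\nu_l|J|^{-4}.\tag{8}$$
Neighbouring $w_B$ in a row differ by at most $2\eta_l$. A proper interval is therefore a component of $\{B:w_B>t\}$ only for a set of $t$ of measure at most $2\eta_l$. Integration over $t$ yields
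$$\sum_B(Z_B-\bar z)w_B\le2\eta_l\sum_JA_J+\sum_{\text{rows }J}A_J\min_{B\in J}w_B.$$
Every row has at least $2^l$ boxes. By (7), (8) and the Cauchy–Schwarz inequality, level $l$ of (6) is at most $\Gamma$ times a variable which does not depend on $g$ and has $L_2$ norm at most
$$C2^{-l}N\nu_l^{-1/2}\le CN\frac\eta\delta\left(\frac\eta{\eta_l}\right)^{d/2-1}.$$
Since $d\ge3$, these norms sum to at most $CN\eta/\delta$. $\square$

**Proof of Theorem 1.** Let $M^*$ be the smallest number $2^q\ge M$ with $q\in\mathbb Z$, and put
$$\delta=\big((M^*)^{d-k}/n\big)^{1/(2d-k)}.$$
Uniformly in $M$ we have $cn^{-1/(2d-k)}\le\delta\le Cn^{-k/(d(2d-k))}$. Write $u=m^{\mathcal V}_{n,M}$, $e=u-m$, $e_i=e(X_i)$ and $U_{ij}=X_i-X_j$. A small number $\theta\in(0,1)$ will be fixed at the end. Constants below depend on neither $M$ nor $\theta$, although the required size of $n$ may depend on $\theta$.

*Step 1: events of high probability.* Let $Q_0$ be the cube concentric with $Q$ with half its side. Fix a Lipschitz function $0\le\chi\le1$ which equals one on $Q_0$ and vanishes outside $Q$.

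Put $b_1=\sqrt\theta\,\delta$ and define $b_2$ by $n(2b_1)^k(2b_2)^{d-k}=1$. Then $Mb_2$ has order $\theta^{-k/(2(d-k))}\delta^2$. Call $i$ *isolated* if $X_i\in Q_0$, $\xi_i\ge1$, and no $j\ne i$ satisfies both $\|U_{ij}'\|_\infty\le b_1$ and $\|U_{ij}''\|_\infty\le b_2$.

Finally, put $t=\delta^{2-k/d}$. Partition $[0,1]^d$ into congruent boxes with sides of order $t$ in $x'$ and $t/M^*$ in $x''$. Their volume has order $1/n$. Let $N_B$ be the number of design points in $B$. Consider the following events.

(a) $\max_i|\xi_i|\le\log n$, and $|\sum_i\xi_if(X_i)|\le(K+|f(0)|)\,n^{1-1/d}\log n$ for all $K$ and all $f\in Lip(K)$.

(b) $\sum_i\xi_i\chi(X_i)g(X_i)\le Cn\delta^2$ for all $g\in\mathcal G(2M^*)$ with $|g|\le\delta$.

(c) At least $cn$ indices are isolated.

(d) $\sum_BN_B^2\le Cn$, and the boxes touching a face $x^{(p)}\in\{0,1\}$, $p\le k$, contain at most $Cnt$ points.

Event (a) has probability tending to one. To see this, apply Lemma 1, with both parameters equal to one, to $(f-f(0))/K+\sum_{p\le k}x^{(p)}$, and use Markov's inequality.

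The supremum in (b) has mean at most $Cn\delta^2$ by Lemma 1, and variance at most $2n\delta^2$ by the Efron–Stein inequality. The count in (c) has mean of order $n$. One observation changes it by at most $2^d+1$, so its variance is $O(n)$. Counting pairs of points shows that $\sum N_B^2$ has mean and variance $O(n)$, and the other count in (d) is binomial. By Chebyshev's inequality, each of (b)–(d) fails with probability $O(n^{-1/2})$. There are $O(\log n)$ values of $M^*$, so we may assume (a)–(d) for all $M$.

*Step 2: a small error forces short edges.* Suppose that
$$\sum_i|e_i|\le\theta\delta n.\tag{9}$$
Take $\psi_i=u(X_i)$ in (3). Using (a), Proposition 1 and $n^{-1/d}\log^2n=o(\delta)$, we get
$$M\sum\lambda_{ij}\|(U_{ij})_{\mathcal V+}\|=\sum\xi_iu(X_i)-\sum e_im(X_i)-\sum e_i^2\le CM\theta\delta n.$$
Taking $\psi_i=X_i^{(p)}$ gives $|\sum\lambda_{ij}U_{ij}^{(p)}|\le C\theta\delta n$. Since $|a|=2a_+-a$, it follows that
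$$\sum\lambda_{ij}\|U_{ij}\|\le C\theta\delta n.\tag{10}$$

*Step 3: a contradiction on the plateau.* Every edge with both ends in $Q$ satisfies
$$e_i-e_j=M\|(U_{ij})_{\mathcal V+}\|-m(X_i)+m(X_j)\ge cM\|U_{ij}''\|.\tag{11}$$
Indeed, let $w=(0,U_{ij}'')$. Definition 1 gives $m(X_i)-m(X_j)\le\ell_Q\|w_{\mathcal V+}\|-c\|w-w_{\mathcal V+}\|$, and $M-\ell_Q\ge cM$. If $|\mathcal V|=k$ then $w=w_{\mathcal V+}$, and otherwise $M$ is bounded. This proves (11).

By (9), at most $2\theta n$ indices have $|e_i|>\delta/2$. Every other isolated index has outflow $\sum_j\lambda_{ij}\ge\xi_i-e_i\ge1/2$. By (10), edges longer than $b_1$ carry total flow at most $C\sqrt\theta\,n$. For small $\theta$, a flow of at least $cn$ is therefore carried by edges with $i$ isolated, $|e_i|\le\delta/2$ and $\|U_{ij}\|\le b_1$.

Such edges have $X_j\in Q$ and $\|U_{ij}''\|>b_2$. With $g_i=T_\delta e_i$, (11) shows that they satisfy $g_i-g_j\ge\min\{cMb_2,\delta/2\}=cMb_2$.

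Write $\chi_i=\chi(X_i)$ and
$$\chi_ig_i-\chi_jg_j=\chi_i(g_i-g_j)+g_j(\chi_i-\chi_j).$$
On every edge the second term is at least $-C\delta\|U_{ij}\|$. The first is nonnegative if both ends lie in $Q$. Otherwise $\chi_i\le C\|U_{ij}\|$, so it too is at least $-C\delta\|U_{ij}\|$. Using $e_ig_i\ge0$, (3) and (10), we obtain
$$\sum\xi_i\chi_ig_i\ge\sum(\xi_i-e_i)\chi_ig_i\ge\big(c\,\theta^{-k/(2(d-k))}-C\big)n\delta^2.$$
The composition of $T_\delta e$ with the projection onto $Q$ belongs to $\mathcal G(2M^*)$. For small $\theta$ this contradicts (b). Fix such a $\theta$. Then (9) is false.

*Step 4: passage to the $L_2$ error.* For a box $B$ which touches none of the faces in (d), let $B^\pm$ be its translates by $\pm$ one step in all of the first $k$ coordinates. Monotonicity of $u$ and the Lipschitz conditions give
$$e(z^-)-Ct\le e(x)\le e(z^+)+Ct\qquad(x\in B,\ z^\pm\in B^\pm).$$
Thus $\sup_B|e|$ is at most $Ct$ plus the averages of $|e|$ over $B^+$ and $B^-$. In the other boxes, $|e_i|\le C\log n$. By (d) and the Cauchy–Schwarz inequality,
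$$\theta\delta<\frac1n\sum|e_i|\le C\Big(\int e^2\Big)^{1/2}+Ct\log n.$$
Since $t\log n=o(\delta)$ uniformly in $M$, the theorem follows. $\square$

**Proof of Theorem 2.** Now $e=m^{\mathcal V}_{n,M}-m$ lies in $\mathcal G(2M)\cap Lip(2M)$, and $\sum e_i^2\le\sum\xi_ie_i$.

Divide $[0,1]^d$ into cubes with volume of order $(\log n)^3/n$. Except with probability $e^{-c\log^2n}$, each contains at least half its expected number of points, and then
$$\int e^2\le\frac4n\sum e_i^2+Cn^{-2/d}\log^2n.\tag{12}$$
The exceptional event is negligible in expectation because $|e|\le C+\max|\xi_i|$.

Split $(0,1)$ into the intervals $[2^{-q-1},2^{-q}]$, $q\ge1$, and their mirror images. Let $I$ run over products of $k$ such intervals, with volumes $\omega_I$. Then $\sum\omega_I^{1/2}<\infty$. The concentric rectangles $I^*$ with doubled sides lie in $[0,1]^k$ and have bounded overlap. Comparing $I$ with the upper and lower corner parts of $I^*$, monotonicity gives
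$$\omega_I|e|_I^2\le2^k\int_{I^*\times[0,1]^{d-k}}e^2.$$

Put $\delta_I=((2M)^{d-k}/(n\omega_I))^{1/(2d-k)}$. If $\delta_I\le\min\{1,2M\}$, Lemma 1 applies with $\eta=\delta_I^2$. For every $\kappa>0$ it gives
$$\sum_{X_i'\in I}\xi_ie_i\le\kappa n\omega_I|e|_I^2+C_\kappa n\omega_I\delta_I^2(1+W_I^2).$$
For the other rectangles use $\xi_ie_i\le(e_i^2+\xi_i^2)/2$ and $n\omega_I\le Cn\omega_I\delta_I^2$. Since $2d-k\ge4$, we have $\sum\omega_I\delta_I^2\le Cn^{-2/(2d-k)}$. Hence
$$\frac1{2n}\mathbf E\sum e_i^2\le C\kappa\,\mathbf E\int e^2+C_\kappa n^{-2/(2d-k)}.$$
Choose $\kappa$ small and combine this with (12). $\square$

For Theorem 3 we use units in which the design has density about one. Let $x_1,\dots,x_N$ be independent and uniform on $[0,L]^d$, where $L$ is large and $L^d/2\le N\le2L^d$. Consider (2) with $y=\xi$ and $\epsilon=R^{-2}$, where $L^{1/3}\le R\le L$. Fix $\vartheta<1$. We need two kinds of $\gamma$:
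$$\gamma(x,z)=\|x-z\|-\mu(x)+\mu(z),\qquad\mu\text{ is $\vartheta$-Lipschitz},\tag{13}$$
$$\gamma(x,z)=\min_{w\in x-z+L\mathbb Z^d}(\|w\|-a\cdot w),\qquad\|a\|\le\vartheta.\tag{14}$$
Let $\rho$ be the Euclidean distance in case (13) and the periodic distance in case (14). Then $(1-\vartheta)\rho\le\gamma\le2\rho$. Let $f\in\mathcal K$ be the extension of the optimal vector $v$ from Section 3.

Call $\gamma$ *homogeneous* in case (14), and in case (13) with constant $\mu$. Then
$$\mathbf E\{v_i\mid x_i\}=0.\tag{15}$$
In case (13) this follows from the symmetry $\xi\mapsto-\xi$. In case (14) the conditional mean is constant by translation invariance, and $(\mathbf x,\xi)\mapsto(-\mathbf x,-\xi)$ changes the sign of $v$.

From now on, $\mathcal P_l$ is the partition into $2^l$ boxes obtained by halving the coordinates cyclically. Put $\nu_l=N2^{-l}$ and $r_l=\nu_l^{1/d}$, so that the sides have order $r_l$. Fix $l_0$ with $r_{l_0}$ of order $R$. Let $\mathcal E$ be the event that $\max|\xi_i|\le\log N$ and
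$$|N_B-\nu_l|+\Big|\sum_{x_i\in B}\xi_i\Big|\le\sqrt{\nu_l}\log N\qquad(B\in\mathcal P_l,\ \nu_l\ge\log^3N).$$
By Bernstein's inequality, $\mathbf P(\mathcal E^c)\le e^{-c\log^2N}$. By Proposition 1, the quantities which we bound on $\mathcal E$ have second moments at most polynomial in $N$. We may therefore ignore $\mathcal E^c$ in expectations. The symbol $\lesssim$ means inequality up to a factor $C(\log N)^C$.

The next lemma uses the cone perturbation of Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026).

**Lemma 2** *On $\mathcal E$ we have $\max|v_i|\lesssim R$ and $\sum\lambda_{ij}\rho(x_i,x_j)\lesssim N$.*

**Proof.** Let $g$ be $4$-Lipschitz and $B\in\mathcal P_{l_0}$. Telescoping over the levels controlled by $\mathcal E$ gives
$$\sum_{x_i\in B}\xi_ig(x_i)\lesssim R^{d/2}\|g\|_\infty+\sum_l(R/r_l)^dr_l^{1+d/2}+R^d\lesssim R^{d/2}\|g\|_\infty+R^d.\tag{16}$$
Suppose $H=v_j=\max v_i>R$, and put $g=(f-H+R-\gamma(\cdot,x_j))_+$. Then $f-g$ is a minimum of two members of $\mathcal K$, so it belongs to $\mathcal K$. Optimality gives $\epsilon\sum v_ig(x_i)\le\sum\xi_ig(x_i)$.

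We have $R-4\rho(\cdot,x_j)\le g\le R$. The set $\{g>0\}$ meets a bounded number of boxes of $\mathcal P_{l_0}$, and $f>H-R$ on it. Hence $\epsilon(H-R)R^{d+1}\lesssim R^d$, that is, $H\lesssim R$. The minimum is treated symmetrically.

Finally, (3) and (16) give $\sum\lambda_{ij}\gamma(x_i,x_j)\le\sum\xi_iv_i\lesssim N$. $\square$

The following lemma contains the symmetry mentioned in the introduction. Adding an oscillating signal to the errors is, in distribution, the same as moving points with positive and negative responses in opposite directions. For $B\in\mathcal P_l$, let $h_B=\pm1$ on the upper and lower child of $B$.

**Lemma 3** *Let $\gamma$ be homogeneous and $r_l\ge1$. For $\alpha\in[-\frac12,\frac12]^{\mathcal P_l}$ put*
$$y_i^\alpha=\sqrt{1-2\alpha_B^2}\,\xi_i+\alpha_Bh_B(x_i)\quad(x_i\in B),\qquad F(\alpha)=\mathbf EV(\mathbf x,y^\alpha).$$
*Then $F(\alpha)+F(-\alpha)-2F(0)\le Cr_l^2\nu_l\|\alpha\|^2\log N$.*

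**Proof.** For $x_i\in B$ write $\alpha_i=\alpha_B$ and $\kappa_i=(1-2\alpha_i^2)^{1/2}$. Let $\xi',\xi''$ be independent copies of $\xi$, and put $y_i^*=\kappa_i\xi_i+\alpha_i\operatorname{sign}\xi_i'$. Given $\mathbf x$, this is a conditional expectation of the standard normal variable
$$\kappa_i\xi_i+\alpha_i\sqrt{\pi/2}\,\xi_i'+\alpha_i\sqrt{2-\pi/2}\,\xi_i''.$$
Convexity gives $\mathbf EV(\mathbf x,y^*)\le F(0)$.

Condition on the box of each point and on all its coordinates except the one which is halved next. Rescale that coordinate to $t_i\in[-1,1]$. Then $y_i^{\pm\alpha}$ has the law of $y_i^*$, and given $y_i^{\pm\alpha}=y$, the variable $t_i$ has density
$$\tfrac12\big(1\pm\tanh(\alpha_iy/\kappa_i^2)\operatorname{sign}t\big).$$
In contrast, $t_i$ is uniform given $y_i^*$. Put $\beta_i=\tanh(\alpha_iy_i^*/\kappa_i^2)$. The increasing maps from the uniform law to these two densities are determined by
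$$t_i^\pm=t_i\pm\beta_i(1-|t_i^\pm|).$$
Let $x_i^\pm$ be the corresponding points. Then $(\mathbf x^\pm,y^*)$ has the same law as $(\mathbf x,y^{\pm\alpha})$, and
$$\|x_i^\pm-x_i\|\le Cr_l|\beta_i|,\qquad\|x_i^++x_i^--2x_i\|\le Cr_l\beta_i^2.$$

Let $\rho_i=\min_{j\ne i}\rho(x_i,x_j)$. Apply (5) at $(\mathbf x,y^*)$ to both $\mathbf x^+$ and $\mathbf x^-$. On each edge use
$$\|w+\Delta\|\le\|w\|+\frac{w\cdot\Delta}{\|w\|}+\frac{\|\Delta\|^2}{2\|w\|},$$
where $w=x_i-x_j$ in case (13) and $w$ is a minimizer in case (14). In both cases $\|w\|\ge\max\{\rho_i,\rho_j\}$. Adding the two inequalities and using (4), we get
$$V(\mathbf x^+,y^*)+V(\mathbf x^-,y^*)-2V(\mathbf x,y^*)\le Cr_l^2\max_j|y_j^*|\sum_i\beta_i^2(1+\rho_i^{-1}).$$
Here $|\beta_i|\le2|\alpha_iy_i^*|$ and $|y_i^*|\le|\xi_i|+1$. Also $\mathbf P\{\rho_i<t\mid x_i\}\le Ct^d$, so $\mathbf E\{\rho_i^{-1}\mid x_i\}\le C$. Taking expectations proves the lemma. $\square$

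We shall choose $\alpha$ from the data, which requires a concentration inequality. We use Theorem 3 of Maurey (1991): if $\Phi:\mathbb R^N\to\mathbb R$ is convex and $\sigma$ is uniform on $\{0,1\}^N$, then
$$\mathbf E\exp\Big(\inf_u\big\{\Phi(u)+\tfrac14\|u-\sigma\|^2\big\}\Big)\cdot\mathbf E\,e^{-\Phi(\sigma)}\le1.\tag{17}$$
We combine it with symmetrization, following Panchenko (2003).

**Lemma 4** *Let $z_1,\dots,z_N$ be independent with law $P$, and let $\mathcal H\subset L_2(P)$ be countable. For $t>0$,*
$$\mathbf E\exp\Big(t\sup_{g\in\mathcal H}\sum_i\big[g(z_i)-4t\big(g(z_i)^2+Pg^2\big)\big]\Big)\le\exp\Big(t\,\mathbf E\sup_{g\in\mathcal H}\sum_ig(z_i)\Big).$$

**Proof.** By monotone convergence we may take $\mathcal H$ finite. Let $z'$ be an independent copy of $z$, and put
$$A_g(u)=\sum_i\big[u_ig(z_i)+(1-u_i)g(z_i')\big],\qquad Z(u)=\max_gA_g(u),$$
$$\tilde Z(u)=\max_g\Big\{A_g(u)-2t\sum_i(g(z_i)-g(z_i'))^2\Big\}.$$
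For $\Phi=2tZ$, the infimum in (17) is at least $2t\tilde Z(\sigma)$. The Cauchy–Schwarz inequality gives $\mathbf E\exp(t\tilde Z(\sigma)-tZ(\mathbf 1-\sigma))\le1$. Since $z_i$ and $z_i'$ are exchangeable, we may replace $\sigma$ by $\mathbf 1$. Jensen's inequality with respect to $z'$ completes the proof. $\square$

The next argument bounds one scale at a time, by comparing the cost of a perturbation with the fluctuation of an optimal value. This strategy is known from surfaces in a random environment; see Dembin et al. (2024). Dimension four is also critical for Laplacian smoothing (Green, Balakrishnan and Tibshirani (2021)).

**Lemma 5** *If $\gamma$ is homogeneous, then $\mathbf E\|v\|^2\lesssim N\max\{1,R^{4-d}\}$.*

**Proof.** Put $S^2=N+\mathbf E\|v\|^2$. Choose $l_1$ with $r_{l_1}$ of order $(\log N)^A$, where $A\ge2$ will be fixed later. Until then, the hidden powers of $\log N$ do not depend on $A$. Fix $l_0\le l<l_1$, and write $r=r_l$, $\nu=\nu_l$.

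Let $\mathcal A$ consist of the vectors $\alpha$ whose components are multiples of $N^{-3}$ in $[-1/r,1/r]$. Then $\log|\mathcal A|\lesssim2^l$. For each $\alpha\in\mathcal A$, apply Lemma 4 with $z_i=(x_i,\xi_i)$ to the functions $y^\alpha\varphi-\epsilon\varphi^2/2$, $\varphi\in\mathcal K$. This is permitted because $\mathcal K$ is separable in the supremum norm.

Evaluate the supremum at $\varphi=f$. On $\mathcal E$ we have $\epsilon|f|\le\log N$ and, as in (12), $\int f^2\lesssim\|v\|^2+N$. The quadratic term in Lemma 4 is therefore $\lesssim t(\|v\|^2+N)$, uniformly in $\alpha$. Sum the exponential moments over $\mathcal A$, apply Jensen's inequality and take $t=2^{l/2}/S$. For every data-dependent $\hat\alpha\in\mathcal A$ this gives
$$\mathbf E\big\{\langle v,y^{\hat\alpha}-\xi\rangle-F(\hat\alpha)+F(0)\big\}\lesssim2^l/t+tS^2\lesssim2^{l/2}S.\tag{18}$$

For $\alpha\in\mathcal A$ we have
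$$(1-\kappa_i)|\xi_iv_i|\le2\alpha_i^2|\xi_iv_i|\le r^2\alpha_i^2+r^{-4}\xi_i^2v_i^2.\tag{19}$$
Convexity gives $F(-\alpha)\ge F(0)+\mathbf E\langle v,y^{-\alpha}-\xi\rangle$. Together with (15), (19) and Lemma 3, this implies
$$F(\alpha)-F(0)\le Cr^2\nu\|\alpha\|^2\log N+r^{-4}\,\mathbf E\sum\xi_i^2v_i^2.$$
Put $H_B=\nu^{-1}\sum_{x_i\in B}v_ih_B(x_i)$. Inserting the last bound and (19) into (18), we obtain, for a suitable $\Lambda=Cr^2\log N$,
$$\mathbf E\,\nu\sum_B\Big(\hat\alpha_BH_B-\frac\Lambda2\hat\alpha_B^2\Big)\lesssim2^{l/2}S+r^{-4}S^2.$$
Choose $\hat\alpha_B=T_{1/r}(H_B/\Lambda)$, rounded towards zero. On $\mathcal E$ the rounding costs at most one in total. Hence
$$\mathbf E\,\nu\sum_B\min\{H_B^2,r^2\}\lesssim r^{2-d/2}\sqrt N\,S+r^{-2}S^2.\tag{20}$$

Let $\bar v_B$ be the mean of the $v_i$ with $x_i\in B$. Let $N_\pm$ be the counts in the two children of $B$, and $D_B$ the difference of their means. Then $|D_B|\le Cr$ and
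$$H_B=\frac{2N_+N_-}{\nu N_B}D_B+\frac{N_+-N_-}\nu\,\bar v_B.$$
On $\mathcal E$ it follows that $\nu\sum D_B^2\lesssim\nu\sum\min\{H_B^2,r^2\}+\|v\|^2/\nu$. Thus $\mathbf E\,\nu\sum D_B^2$ also satisfies the bound in (20).

For the means at level $l_0$, repeat the argument with $y_i^\alpha=\xi_i+\alpha_B$ and $|\alpha_B|\le1$. Inequality (18) is unchanged. Strong concavity in (2) gives
$$V(\mathbf x,\xi+\phi)\le V(\mathbf x,\xi)+\langle v,\phi\rangle+R^2\|\phi\|^2/2.$$
By (15), $F(\alpha)-F(0)\le R^2\nu_{l_0}\|\alpha\|^2/2$. Choose $\hat\alpha_B=T_1(N_B\bar v_B/(\nu_{l_0}R^2))$, rounded as before. By Lemma 2 the truncation is inactive on $\mathcal E$. We get
$$\mathbf E\sum_{B\in\mathcal P_{l_0}}N_B\bar v_B^2\lesssim R^{2-d/2}\sqrt N\,S.$$

Now use the orthogonal decomposition
$$\|v\|^2=\sum_{B\in\mathcal P_{l_0}}N_B\bar v_B^2+\sum_{l=l_0}^{l_1-1}\sum_{B\in\mathcal P_l}\frac{N_+N_-}{N_B}D_B^2+\sum_{B\in\mathcal P_{l_1}}\sum_{x_i\in B}(v_i-\bar v_B)^2.$$
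The last sum is at most $CNr_{l_1}^2$. Therefore
$$S^2\lesssim\max\{1,R^{2-d/2}\}\sqrt N\,S+r_{l_1}^{-2}S^2+Nr_{l_1}^2.$$
For $A$ large, the middle term can be absorbed on the left. Solving for $S$ proves the lemma. $\square$

**Proof of Theorem 3.** Put $L=n^{1/d}$, $x_i=LX_i$, $\epsilon=M/L$ and $\mu(x)=m(x/L)/\epsilon$. Then $R=\sqrt{L/M}$, and
$$v_i=(m_{n,M}(X_i)-m(X_i))/\epsilon$$
is the optimal vector for (13), with $\vartheta=\ell/M$. By (12), the expected $L_2$ error is $\lesssim\epsilon^2(1+\mathbf E\|v\|^2/n)$. For constant $m$ the assertion is now Lemma 5. It remains to prove $\mathbf E\|v\|^2\lesssim nR$ for affine $m$, and $\mathbf E\|v\|^2\lesssim nR^{3/2}$ for $m$ with Lipschitz gradient.

We begin with the latter case. Lay a grid of cubes of side $s=R^{3/2}$ over $[0,L]^d$, with an independent uniform shift. The cubes not wholly contained in $[0,L]^d$ cover a fraction at most $Cs/L$ of it. By Lemma 2, their points contribute $\lesssim nR^2s/L\lesssim nR^{3/2}$ to $\mathbf E\|v\|^2$.

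On each remaining cube $B$, solve the periodic problem (14) with the observations in $B$, the same $\epsilon$, and $a$ equal to $\nabla\mu$ at the centre of $B$. Denote its distance, solution and flow by $\gamma^B$, $v^B$ and $\lambda^B$. Given the indices of the points in $B$, these points are independent and uniform. Their number lies in $[s^d/2,2s^d]$ except with negligible probability. Lemmas 2 and 5 therefore apply, with $s$ in place of $L$. In particular, $\mathbf E\sum_B\|v^B\|^2\lesssim nR$.

Let $\psi^B_i=v_i-v_i^B$ for $x_i\in B$, and $\psi_i^B=0$ otherwise. Subtracting the two identities (3) gives
$$\epsilon\|\psi^B\|^2=\sum\lambda^B_{ij}(\psi^B_i-\psi^B_j)-\sum\lambda_{ij}(\psi^B_i-\psi^B_j).\tag{21}$$
Call an edge of $\lambda$ *exceptional* if exactly one of its ends lies in $B$. Call an edge of $\lambda^B$ exceptional if $w=x_i-x_j$ does not attain the minimum in (14). By Lemma 2, exceptional edges contribute $\lesssim R$ per unit of flow to (21).

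For $x,z\in B$,
$$\big|\gamma(x,z)-\|x-z\|+a\cdot(x-z)\big|\le C(s/L)\|x-z\|.$$
On every other edge within $B$, one solution satisfies its constraint with equality and the other is feasible. Such an edge therefore contributes at most $C(s/L)\|x_i-x_j\|$ per unit of flow. By Lemma 2, these contributions sum over all $B$ to $\lesssim ns/L$.

The shifted grid separates $x_i$ from $x_j$ with probability at most $C\|x_i-x_j\|/s$. So the exceptional edges of $\lambda$ carry expected total flow $\lesssim n/s$.

Choose $\lambda^B$, and a minimizer $w$ in (14) for each of its edges, as functions of the errors and the periodic differences of the points. Given these data, $x_j$ is uniform on $B$. The edge $(i,j)$ can be exceptional only if $x_j+w\notin B$. This has probability at most $C\|w\|/s\le C\gamma^B(x_i,x_j)/s$. Hence these edges also carry expected total flow $\lesssim n/s$.

Summing (21) over $B$, we obtain
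$$\mathbf E\sum_B\|\psi^B\|^2\lesssim nR^2\Big(\frac sL+\frac Rs\Big)\lesssim nR^{3/2},$$
as required.

For affine $m$, use the single cube $B=[0,L]^d$ without a shift. Only the exceptional edges of $\lambda^B$ can then contribute positively to (21). Thus $\mathbf E\|\psi^B\|^2\lesssim nR^3/L\lesssim nR$, and Lemma 5 completes the proof. $\square$

**Proof of Corollary 1.** Combine Theorem 1 with Theorem 3 and Markov's inequality. If $\ell_Q<\ell$, choose $M_0\in(\ell_Q,\ell)$. The class $Lip(M_0)$ is closed in $L_2$ and does not contain $m$. Every Lipschitz bound below $M_0$ therefore gives an error bounded away from zero. $\square$

# 5 Conclusion

In every dimension $d\ge3$, correct information about monotonicity can make the Lipschitz least squares estimate converge more slowly by a power of $n$. For a smooth regression function, one plateau in one variable is enough. The rate $n^{-2/(2d-k)}$ is exact when the function is constant in the $k$ constrained variables. If the plateau does not contain the steepest part of the function, no choice of the Lipschitz bound in the range of Theorem 1 removes the loss. Fitting without monotonicity and projecting afterwards does remove it.

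We have not treated $d\le2$, and we do not claim that the exponent $5/(4d)$ is best possible. The proof of Theorem 3 uses the uniform design and the normal errors, and its extension to other distributions remains open.
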